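# Optimal Pinning Control Beyond the Annealed Approximation: A Degree-Window Rule for Random Networks With Prescribed Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing $c$ of $N$ driver nodes to maximize the smallest eigenvalue of the grounded Laplacian is NP-hard. Liu, Fan, Pan and Lü proposed a degree-based solution of the annealed (mean-field) version of this problem. We show that their rule can lose a quarter of the annealed optimum $\mu_c$, and we give the exact solution: leave free a window of consecutive degrees, located by an explicit test. We then remove the annealed approximation. In the configuration model with any degree sequence, with probability at least $1-1/m$, the window is within relative error $O(\max\{d_{\min},\mu_c\}^{-1/2})$ of the true optimum for all $c\le N-m$. Uniform simple graphs need one further error term, which depends on the largest degree. Random regular graphs show that no degree-based rule achieves a better order. In the configuration model with well-spread degrees and a nondegenerate window, the additive loss is bounded, and every true optimal set differs from ours in $O(N/\sqrt{\mu_c})$ nodes. In sparse power-law configuration models with exponent above two and minimum degree at least three, the rule is asymptotically optimal for $c=o(N)$, although the annealed value is wrong by a constant factor.

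**Index Terms:** Pinning control, grounded Laplacian, annealed approximation, configuration model, degree heterogeneity.

## I. Introduction

Networks of coupled oscillators can be steered to a common trajectory by applying feedback at only some of their nodes. The quality of a choice of nodes is measured by the smallest eigenvalue of the grounded Laplacian [2]. Maximizing this eigenvalue under a budget is NP-hard [3].

Practical selection rules therefore often use degrees. H. Liu *et al.* [2] observed that hubs are better drivers at small budgets and low-degree nodes at large ones. For random networks, Pirani and Sundaram [4] estimated the eigenvalue for small random pinning sets in Erdős–Rényi graphs, and found its order for one pinned node in random regular graphs. Apollonio, Tora and Vergni [5] proved a law of large numbers for a prescribed pinning set in Erdős–Rényi graphs. These results do not identify the best set, which may depend on all the edges.

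The closest work is that of Q. Liu, Fan, Pan and Lü [1]. They replace the adjacency matrix by its rank-one annealed version and derive a characteristic equation for the eigenvalue. Their main theorem asserts that the annealed optimum pins whole layers of lowest degree and spends the remaining budget on hubs. They test the rule numerically on actual (quenched) networks and leave a quenched theory open.

Here we improve that theorem in two ways. First, we solve the annealed problem exactly. The idea in [1] of pinning both ends of the degree sequence is correct, but low-degree layers must sometimes be split, so their theorem fails as stated. Second, we prove that the corrected rule is nearly optimal on random networks with prescribed degrees, whenever the minimum degree or the annealed optimum is large. For simple graphs this needs a bound on the largest degree. The comparison is with all pinning sets, including those chosen with full knowledge of the edges. Under further assumptions on the degrees, we also locate the true optimal sets and treat sparse scale-free networks.

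Section II states and proves the results. Section III gives exact counterexamples to the layer rule. Sections IV and V discuss the results and their limits, and the Appendix proves two technical lemmas.

## II. Theoretical Results

### A. Preliminaries and Problem Formulation

#### 1) Network Dynamics Under Pinning Control

Let an undirected network on $V=\{1,\dots,N\}$ have degrees $1\le d_1\le\dots\le d_N$. Write $\mathrm{vol}(S)=\sum_{i\in S}d_i$, $K=\mathrm{vol}(V)$, $\mathbf d=(d_i)$ and $D=\mathrm{diag}(\mathbf d)$. The Laplacian is $L=D-A$, where a loop adds $2$ to the diagonal of the adjacency matrix $A$. The node states obey

$$\dot x_i=f(x_i)-\kappa\sum_j L_{ij}Hx_j+u_i ,$$

with linear feedback $u_i$ on a pinning set $P$, where $\emptyset\ne P\ne V$, and $u_i=0$ on the free set $F=V\setminus P$.

Let $L_F$ be the principal submatrix on $F$. If $f$ satisfies the standard one-sided Lipschitz condition with constant $\alpha$, a large enough gain synchronizes the network whenever $\lambda_{\min}(L_F)>\alpha/\kappa$ [2]. We therefore study

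$$\lambda(P)=\lambda_{\min}(L_F),\qquad \lambda_c=\max_{|P|=c}\lambda(P).$$

#### 2) Annealed and Quenched Networks

The annealed Laplacian is $\bar L=D-\mathbf d\mathbf d^\top/K$. Set

$$\mu(P)=\lambda_{\min}(\bar L_F),\qquad \mu_c=\max_{|P|=c}\mu(P),\qquad E=\bar L-L=A-\mathbf d\mathbf d^\top/K .$$

We use two quenched models.

- In the **configuration model** (CM), $K$ is even, node $i$ carries $d_i$ half-edges, and the half-edges are paired uniformly at random. Loops and multiple edges are kept. We put $\rho=0$.
- The **uniform simple graph** (UG) is CM conditioned on having no loops or multiple edges. The degree sequence must be graphical. We put $\rho=d_N/\sqrt K$.

For $t\ge0$, define the *score* of a degree and the total score of a free set by

$$g_t(d)=\begin{cases}d^2/(d-t),&d>t,\\ +\infty,&d\le t,\end{cases}\qquad S_t(F)=\sum_{i\in F}g_t(d_i).$$

For $t>0$ the score is strictly convex on $(t,\infty)$, with minimum $4t$ at $d=2t$. We write $\delta_F$ for the least degree in $F$. The letter $C$ denotes absolute constants, which may change from line to line.

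### B. Optimal Pinning Strategy and Its Quenched Performance

Fix $1\le c\le N-1$. Define the *windows* and *switching values*

$$F_j=\{j+1,\dots,j+N-c\}\quad(0\le j\le c),\qquad t_j=\Big(\frac1{d_j}+\frac1{d_{j+N-c}}\Big)^{-1}\quad(1\le j\le c).$$

Let $a_c$ be the number of indices $j\in\{1,\dots,c\}$ that pass the test

$$\sum_{i\in F_j}\frac{d_i^2}{d_i-t_j}<K. \tag{1}$$

The *window rule* pins $W_c=V\setminus F_{a_c}$. This set consists of the $a_c$ nodes of lowest degree and the $c-a_c$ nodes of highest degree.

**Theorem 1 (Exact annealed optimum).** For every degree sequence and every $1\le c\le N-1$:

(i) **Optimality.** $\mu(W_c)=\mu_c$. Test (1) holds exactly when $t_j<\mu_c$, that is, for $j=1,\dots,a_c$.

(ii) **All optimal sets.** A set $P$ of size $c$ has $\mu(P)=\mu_c$ if and only if $g_{\mu(P)}(d_p)\ge g_{\mu(P)}(d_f)$ for all $p\in P$ and $f\in F$. In that case no pinned degree lies strictly between two free degrees.

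(iii) **Monotonicity.** The number $a_c$ is non-decreasing in $c$, and $a_c=0$ whenever $\mu_c\le d_1/2$.

Parts (iii) and (iv) of the next theorem use the following assumptions, respectively.

**Assumption 1 (Well-spread degrees and nondegenerate window).** For a constant $b\ge4$, we have $N-c\ge N/b$, no degree is shared by more than $bN/\mu_c$ nodes, and $g_{\mu_c}(d_i)\le b\mu_c$ for all $i\notin W_c$.

**Assumption 2 (Sparse networks with hubs).** As $N\to\infty$, we have $d_1\ge3$, the empirical degree law converges to a law $(p_k)$, and $K/N\to\sum_k kp_k<\infty$. The budget satisfies $c=o(N)$ and $d_*:=d_{N-c+1}\to\infty$. The nodes of degree at least $d_*/2$ have volume $O(v_c)$, where $v_c$ is the sum of the $c$ largest degrees.

Section III-B verifies these assumptions for standard degree laws.

**Theorem 2 (Optimal pinning of quenched networks).**

(i) **Arbitrary degrees.** In CM or UG, for every degree sequence and every integer $m\ge1$, with probability at least $1-1/m$, all budgets $c\le N-m$ satisfy

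$$(1-\varepsilon_c)\mu_c\le\lambda(W_c)\le\lambda_c\le(1+\varepsilon_c)\mu_c,\qquad \varepsilon_c=\frac{C}{\sqrt{\max\{d_1,\mu_c\}}}+C\rho .$$

(ii) **Sharpness.** Take the $d$-regular UG with $c=N/2$, so that $\mu_c=d/2$. Let $N\to\infty$ and then $d\to\infty$. With probability tending to one,

$$\lambda_c=d/2+(\mathsf P_*+o(1))\sqrt d,$$

where $\mathsf P_*\approx0.763$ is the Parisi constant. Any set of size $c$ chosen independently of the edges has $\lambda(P)\le d/2+o(1)$ with probability tending to one.

(iii) **Structure of the true optimum.** In CM under Assumption 1, there is a constant $C_b$, depending only on $b$, such that with probability at least $1-C_b\mu_c/N$,

$$\mu_c-C_b\le\lambda(W_c)\le\lambda_c\le\mu_c+C_b ,$$

and every $P$ of size $c$ with $\lambda(P)\ge\lambda(W_c)$ satisfies $|P\triangle W_c|\le C_bN/\sqrt{\mu_c}$.

(iv) **Sparse networks.** In CM under Assumption 2, both $\lambda(W_c)/\mu_c$ and $\lambda_c/\mu_c$ converge in probability to the same constant $\theta\in[1/2,1)$. Here $\theta$ is the expected effective conductance from the root to infinity in a Galton–Watson tree with unit edges. The root has one child, and every other node has $k-1$ children with probability $kp_k/\sum_l lp_l$.

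In CM, part (i) bounds the additive loss of the window rule by $C\sqrt{\mu_c}$. It allows leaves and arbitrarily large hubs. In UG the term $\rho$ can be dropped if $d_N\le\sqrt N$ and $c\le N/2$. Indeed, then $\rho^2\le N/K$, and $\max\{d_1,\mu_c\}\le K/N$ by Lemma 1 below.

We first prove Theorem 1. We then compare $\lambda$ with $\mu$ uniformly in $P$, treat small and general pinning sets, and assemble the proof of Theorem 2.

### C. Supporting Properties

#### 1) Bounds and Monotonicity

The characteristic equation in the first lemma is a rearrangement of [1, Lemma 1].

**Lemma 1.** We have $0<\mu(P)<\delta_F$, and $S_t(F)-K$ has the sign of $t-\mu(P)$. Moreover,

$$\mu(P)\le\frac{\min\{\mathrm{vol}(P),\,K/4\}}{|F|}.$$

*Proof.* The matrix $\bar L_F$ has a diagonal entry $\delta_F-\delta_F^2/K$, so $\mu(P)<\delta_F$. For $t<\delta_F$, the matrix $\bar L_F-tI$ is congruent to $I-zz^\top$, where $z=K^{-1/2}(D_F-tI)^{-1/2}\mathbf d_F$ and $\|z\|^2=S_t(F)/K$. For $t\ge\delta_F$, $S_t(F)$ is infinite. This proves the sign statement, and $S_0(F)<K$ gives $\mu(P)>0$.

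The test vector $\mathbf 1_F$ gives $\mu(P)\le\mathrm{vol}(P)/|F|$. Finally, $K=S_{\mu(P)}(F)\ge4\mu(P)|F|$. ∎

**Lemma 2.** Let $t>0$. If $t_i\le t$ for $i\le j$ and $t_i\ge t$ for $i>j$, then $F_j$ minimizes $S_t$ over all sets of $N-c$ nodes.

*Proof.* The score is non-increasing up to $2t$ and increasing afterwards. The $N-c$ smallest scores can therefore be taken at consecutive indices, so some window is a minimizer.

Write $g_t=1/\max\{\varphi,0\}$ with $\varphi(d)=1/d-t/d^2$. Then

$$\varphi(x)-\varphi(y)=\Big(\frac1x-\frac1y\Big)\Big(1-\frac tx-\frac ty\Big). \tag{2}$$

Passing from $F_{i-1}$ to $F_i$ replaces $x=d_i$ by $y=d_{i+N-c}\ge x$. By (2), this does not increase $S_t$ if $t_i\le t$, and does not decrease it if $t_i\ge t$. ∎

*Proof of Theorem 1.* The values $t_j$ are non-decreasing in $j$, so $F_j$ minimizes $S_{t_j}$ by Lemma 2. By Lemma 1, test (1) therefore holds exactly when $t_j<\mu_c$. Lemma 2 now shows that $F_{a_c}$ minimizes $S_{\mu_c}$. The minimum equals $K$, which proves (i).

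The condition in (ii) says that $F$ minimizes $S_{\mu(P)}$. Since $S_{\mu(P)}(F)=K$, this means that no set of size $c$ has a larger annealed eigenvalue. The last claim of (ii) follows from strict convexity.

For (iii), $\mu_c$ is non-decreasing in $c$ by interlacing, and each $t_j$ is non-increasing in $c$. An index that passes (1) thus passes at all larger budgets. Finally, $t_1\ge d_1/2$. ∎

#### 2) Comparison of the Quenched and Annealed Eigenvalues

The next two lemmas adapt known methods, and we claim no novelty for them. Lemma 3 uses a size-biased coupling as in [6] and switchings as in [7]. Lemma 4 is the Kahn–Szemerédi argument [8], in the form developed in [6], [9], [10], applied to blocks of half-edges. For related spectral estimates with given expected degrees, see [11]. Both lemmas are proved in the Appendix.

**Lemma 3.** Let $M$ be the random pairing in CM.

(a) Give each possible pair $e$ a weight $w_e\in[0,\beta]$. Put $Z=\sum_{e\in M}w_e$ and $\sigma^2=\sum_ew_e^2/(K-1)$. Then

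$$\mathbb E\exp\big(t(Z-\mathbb EZ)\big)\le\exp(2t^2\sigma^2)\qquad\text{for }|t|\le1/(2\beta).$$

(b) Any $k\le K/8+1$ given distinct pairs all lie in $M$ with probability at most $(2/K)^k$. If $16d_N^2\le K$, the same holds in UG, and CM is simple with probability at least $\exp(-4\nu^2)$, where $\nu=\sum_id_i^2/K\le d_N$.

**Lemma 4.** Let $1\le s\le K$ be an integer, and in UG assume $16sd_N^2\le K$. With probability at least $1-s/(2K)$, every $y\in\mathbb R^N$ that takes a common value $y_0$ on the nodes of degree below $s$ satisfies

$$|y^\top Ey|\le Cs^{-1/2}\big(y^\top Dy+sy_0^2\big).$$

If there are no such nodes, we take $y_0=0$.

Low-degree nodes may destroy the spectral gap of the network. Once they are pinned, however, every test vector is constant on them, and Lemma 4 applies.

**Proposition 1.** Every network satisfies $|\lambda(P)-\mu(P)|\le\mu(P)$. In CM or UG, with probability at least $1-1/m$, every $P$ with $|F|\ge m$ satisfies

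$$|\lambda(P)-\mu(P)|\le C\big(\max\{d_1,\mu(P)\}^{-1/2}+\rho\big)\mu(P).$$

*Proof.* Let $x$ vanish on $P$, and put $\bar x=\mathbf d^\top x/K$ and $y=x-\bar x\mathbf 1$. Since $L\mathbf 1=\bar L\mathbf 1=0$ and $\mathbf d^\top y=0$,

$$x^\top Ex=y^\top Ey=y^\top Ay,\qquad x^\top\bar Lx=y^\top Dy\ge\mathrm{vol}(P)\,\bar x^2. \tag{3}$$

The inequality $|y^\top Ay|\le y^\top Dy$ gives the first claim. That claim also settles UG when $16d_N^2>K$, since then $\rho>1/4$.

Otherwise, apply Lemma 4 to all admissible powers of two $s\le K/m$. The failure probabilities sum to at most $1/m$.

Given $P$, let $s_0=\min\{\delta_F,\mathrm{vol}(P)\}$. By Lemma 1, $\max\{d_1,\mu(P)\}\le s_0\le K/m$. Let $s$ be the largest admissible power of two not exceeding $s_0$. Then $s^{-1/2}\le\sqrt2\,(s_0^{-1/2}+4\rho)$.

All nodes of degree below $s$ are pinned, so $y=-\bar x$ on them. Lemma 4 and (3) give $|x^\top Ex|\le2Cs^{-1/2}x^\top\bar Lx$. Minimizing the Rayleigh quotients completes the proof. ∎

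For a nondegenerate free set there is also a second-order bound.

**Lemma 5.** Write $\mu=\mu(P)$. Suppose that $g_\mu(d_i)\le b\mu$ on $F$ and that $\epsilon:=\|E_F\|\le\mu/(4b)$. Let $x^\circ_i=d_i/(d_i-\mu)$ on $F$ and $x^\circ=0$ on $P$. Then

$$\lambda(P)\ge\frac{x^{\circ\top}Lx^\circ}{\|x^\circ\|^2}-\frac{2b\epsilon^2}{\mu}.$$

*Proof.* Since $\mathbf d^\top x^\circ=K$, the vector $u=x^\circ/\|x^\circ\|$ is an eigenvector of $\bar L_F$ for $\mu$. By rank-one interlacing, the other eigenvalues are at least $\delta_F$. The score bound gives $\delta_F\ge\mu+\mu/b$.

Write a unit vector on $F$ as $x=au+z$ with $z\perp u$. We have $u^\top Lz=-u^\top Ez$ and $u^\top Lu\le\mu+\epsilon$. Hence

$$x^\top Lx\ge u^\top Lu-2\epsilon\|z\|+(\mu/b-2\epsilon)\|z\|^2\ge u^\top Lu-2b\epsilon^2/\mu .\qquad∎$$

#### 3) Small Pinning Sets in Sparse Networks

The following expansion property goes back to [12]. We include a short proof.

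**Lemma 6.** There is an absolute constant $g_0>0$ with the following property. In CM with $d_1\ge3$, with probability tending to one as $N\to\infty$, we have $y^\top Ly\ge g_0y^\top Dy$ whenever $\mathbf d^\top y=0$.

*Proof.* Let $\mathsf h$ be the binary entropy function, and let $1\le v\le K/2$. Since $1+z^{d}\le(1+z^3)^{d/3}$ for $d\ge3$, the number of node sets of volume $v$ is at most

$$\inf_{z>0}z^{-v}(1+z^3)^{K/3}=\exp\big(K\mathsf h(v/K)/3\big).$$

A given set of $2j$ half-edges is paired within itself with probability

$$\binom{K/2}{j}\Big/\binom{K}{2j}\le\binom{K/2}{j}^{-1}\le\sqrt{8j}\,\exp\big(-K\mathsf h(2j/K)/2\big).$$

A node set of volume $v$ with at most $\epsilon v$ outgoing edges contains such a set with $2j\ge(1-\epsilon)v$. There are at most $\exp(v\mathsf h(\epsilon))$ candidates for it. We also have $\mathsf h(2j/K)\ge(1-\epsilon)\mathsf h(v/K)$ and $K\mathsf h(v/K)\ge v\log(K/v)$.

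For a small absolute $\epsilon$, the union bound is therefore at most $\sum_v2\sqrt v\,(v/K)^{v/10}=o(1)$. Cheeger's inequality gives $g_0=\epsilon^2/2$. ∎

The next proof uses the classical description of conductance by potentials and flows [13].

**Proposition 2.** Under Assumption 2, $W_c$ consists of the $c$ highest-degree nodes for large $N$, and $N\mu_c/v_c\to1$. In CM, both $N\lambda(W_c)/v_c$ and $N\lambda_c/v_c$ tend to $\theta$ in probability.

*Proof.* Convergence of the mean makes the degrees uniformly integrable, so $v_c=o(N)$. By Lemma 1, $\mu_c\to0$, and Theorem 1(iii) gives $a_c=0$. The equation $S_{\mu_c}(F_0)=K$ reads $\sum_{i\in F_0}\mu_cd_i/(d_i-\mu_c)=v_c$. Hence $N\mu_c/v_c\to1$.

*Step 1: Trees around the hubs.* Let $U=\{i:d_i\ge d_*/2\}$, and fix $r\ge1$. Explore outward from a half-edge $h$ at $U$. Generation one is the node holding the partner of $h$. Each later generation is reached through the remaining half-edges of the previous one.

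Call $h$ *good* if, up to generation $2r$, every step finds a new node outside $U$, and at most $\sqrt{N/v_c}$ nodes are found. For good $h$, let $\mathcal T_h$ be the tree formed by the node of $h$ and the first $r$ generations. Let $X_h$ be its effective conductance from the root to generation $r$. For bad $h$, put $X_h=0$.

Distinct good trees are disjoint outside $U$. Otherwise the exploration from one would reach the root of the other within $2r$ generations.

Each exploration step selects a uniform unpaired half-edge. The size-biased degree law converges, and $\mathrm{vol}(U)=o(K)$. The explorations from any two distinct half-edges at $U$ thus converge in total variation to independent copies of the first $2r$ generations of the Galton–Watson tree. The convergence is uniform in the two half-edges.

Let $\theta_r$ be the expected conductance of that tree to generation $r$, so that $\theta_r\downarrow\theta$. The variables $X_h\in[0,1]$ have means $\theta_r+o(1)$ and covariances $o(1)$. Since $d_*\to\infty$, the average of $X_h$ at a node of $U$ tends to $\theta_r$ in $L^2$, uniformly over $U$. Markov's inequality gives, in probability,

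$$\sum_{i\in U}\Big|\sum_{h\text{ at }i}X_h-\theta_rd_i\Big|+\#\{\text{bad }h\}=o(v_c). \tag{4}$$

A branch has conductance $\Sigma/(1+\Sigma)$, where $\Sigma$ is the sum of the conductances of its child branches. There are at least two of these. By induction, all branch conductances lie in $[1/2,1]$. Since $\Sigma$ is finite, $\theta\in[1/2,1)$.

*Step 2: Upper bound for every $P$ of size $c$.* Let $y=1$ on $P\cap U$. On each good tree rooted in $P\cap U$, let $y$ be the harmonic potential that is $1$ at the root and $0$ at generation $r$. Let $y=0$ elsewhere. Only tree edges and edges of bad half-edges carry energy. By (4),

$$y^\top Ly\le\theta_r\mathrm{vol}(P\cap U)+o(v_c).$$

Now raise $y$ to $1$ on $P\setminus U$. This adds at most $\mathrm{vol}(P\setminus U)\le\theta_rd_*|P\setminus U|$. Since $\mathrm{vol}(P\cap U)+d_*|P\setminus U|\le v_c$, the energy is at most $(\theta_r+o(1))v_c$, uniformly in $P$.

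The support of $y$ has at most $c+\mathrm{vol}(U)\sqrt{N/v_c}=o(N)$ nodes. The test vector $\mathbf 1-y$ therefore gives

$$\lambda_c\le(\theta_r+o(1))v_c/N .$$

*Step 3: Lower bound for $W_c$.* Let $x$ be a unit eigenvector for $\lambda=\lambda(W_c)$, extended by zero. Write $x=\bar x\mathbf 1+y$ with $\mathbf d^\top y=0$. Lemma 6 gives $\|y\|^2\le\lambda/g_0=o(1)$, so $N\bar x^2\to1$.

For a good $h$ at $W_c$, send a unit current through $\mathcal T_h$, and let $f_h$ be its exit distribution on generation $r$. At each branching, a child receives at most $2/3$ of the current. Hence $f_h\le\zeta:=(2/3)^{r-1}$.

Let $\mathcal E_h$ be the energy of $x$ on $\mathcal T_h$. The current has energy $1/X_h$, and $x$ vanishes at the root. Summation by parts and Cauchy–Schwarz give $|\sum_vf_h(v)x_v|\le\sqrt{\mathcal E_h/X_h}$. Using $X_h\le1$ and Jensen's inequality, we obtain

$$|\bar x|\sqrt{X_h}\le\sqrt{\mathcal E_h}+\Big(\zeta\sum_{v\in\mathcal T_h\setminus U}y_v^2\Big)^{1/2}.$$

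Take Euclidean norms over $h$. Disjointness of the trees and (4) give

$$|\bar x|\sqrt{(\theta_r-o(1))v_c}\le\sqrt\lambda\,\big(1+\sqrt{\zeta/g_0}\big).$$

Letting $N\to\infty$ and then $r\to\infty$ in Steps 2 and 3 completes the proof. ∎

#### 4) General Pinning Sets With Well-Spread Degrees

A competitor of $W_c$ can gain from favorable edges, but it pays a score penalty for every node it changes. We show that when few nodes lie near the ends of the window, its net gain is bounded.

We use the following concentration inequality [14, Theorem 2.19]. If re-pairing the four half-edges of any two pairs changes a function $Y$ of the pairing by at most $\ell$, then in CM

$$\Pr(|Y-\mathbb EY|\ge t)\le2\exp\big(-t^2/(K\ell^2)\big). \tag{5}$$

**Proposition 3.** In CM under Assumption 1, the conclusions of Theorem 2(iii) hold.

*Proof.* Write $\mu=\mu_c$. All implied constants depend only on $b$. For bounded $\mu$, the claims follow from the first part of Proposition 1. For $\mu>N$, the probability bound is vacuous. We may thus assume that $\mu$ is large and $\mu\le N$.

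Let $F^\circ=V\setminus W_c$ and $\tau=\max_{i\in F^\circ}g_\mu(d_i)\in[4\mu,b\mu]$. Let $x^\circ$ be the vector of Lemma 5 for $W_c$. On $F^\circ$ we have $\mu<d_i\le b\mu$ and $1\le x_i^\circ\le b$. Also $K=S_\mu(F^\circ)=\Theta(\mu N)$.

Put $V'=\{i:d_i\ge\mu/2\}$. By Lemma 4 with $s=\lfloor\mu/2\rfloor$, with probability $1-O(1/N)$,

$$|z^\top Ez|\le\eta\,z^\top Dz\quad\text{for all $z$ supported on }V',\qquad\eta=C/\sqrt\mu. \tag{6}$$

*Step 1: Score penalties.* Let $T=4b$. For $i\in V'$, set $\chi_i=\min\{d_i/(d_i-\mu),T\}$ if $d_i>\mu$, and $\chi_i=T$ otherwise. Define

$$G_i=2d_i\chi_i-(d_i-\mu)\chi_i^2,\qquad\Gamma_i=|G_i-\tau|.$$

If $\chi_i<T$, then $G_i=g_\mu(d_i)$. If $\chi_i=T$, then $(d_i-\mu)T\le d_i$, so $G_i\ge Td_i\ge2\tau$. In both cases $G_i\ge d_i$. We have $G_i\le\tau$ on $F^\circ$, and Theorem 1(ii) gives $G_i\ge\tau$ on $V'\setminus F^\circ$.

Call $i\in V'$ *far* if $G_i\ge2\tau$, and *near* otherwise. A far node has $\Gamma_i\ge\max\{\tau,d_i/2\}$.

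Let $d_-\le d_+$ be the roots of $d^2-\tau d+\tau\mu$. The degrees in $F^\circ$ lie between these roots and take at least $\mu/b^2$ distinct values. Hence $d_+-d_-\ge\mu/(2b^2)$. A near node has $d_i<2b\mu$, so

$$\Gamma_i=\frac{|d_i-d_-|\,|d_i-d_+|}{d_i-\mu}\ge\frac{\min_\pm|d_i-d_\pm|}{8b^3}.$$

The multiplicity bound in Assumption 1 now yields

$$\#\{i\text{ near}:\Gamma_i\le t\}=O(Nt/\mu)\qquad(t\ge1). \tag{7}$$

*Step 2: Total gain from the edges.* Set $\xi=Ex^\circ=Ax^\circ-\mathbf d$ and $R_i=2T|\xi_i|+\eta T^2d_i$, and define

$$Y=|x^{\circ\top}Ex^\circ|+\sum_{i\in V'}(R_i-\Gamma_i/2)_+ .$$

The variable $(Ax^\circ)_i$ has the form in Lemma 3(a), with $\beta=2b$ and $\sigma^2\le4b^2d_i$. Its mean is $d_i(K-x_i^\circ)/(K-1)=d_i+O(1)$. Taking $t=\pm1/(4b\sqrt{d_i})$ gives $\mathbb E\xi_i^4=O(d_i^2)$.

Likewise, $x^{\circ\top}Ax^\circ$ has mean $K+O(1)$, with $\beta=2b^2$ and $\sigma^2=O(K)$. Thus $\mathbb E|x^{\circ\top}Ex^\circ|=O(\sqrt K)=O(N)$.

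For a far node, $\eta T^2d_i\le\Gamma_i/4$. Its term in $Y$ therefore has mean $O(\mathbb E\xi_i^2/\Gamma_i)=O(1)$.

For a near node, $\mathbb ER_i^4=O(\mu^2)$. Its term has mean $O(\min\{\sqrt\mu,\mu^2/\Gamma_i^3\})$. By (7), the near nodes with $\Gamma_i\le\sqrt\mu$ contribute $O(N)$. Those with $2^k\sqrt\mu<\Gamma_i\le2^{k+1}\sqrt\mu$ contribute $O(4^{-k}N)$.

Hence $\mathbb EY=O(N)$. Re-pairing two pairs changes $\xi$ by at most $4b$ in the $\ell^1$ norm, so it changes $Y$ by $O(1)$. By (5) with $t=N$, we have $Y=O(N)$ with probability $1-O(\mu/N)$. Assume this bound and (6) from now on.

*Step 3: The window.* By (6), $\|E_{F^\circ}\|=O(\sqrt\mu)$. Since $\|x^\circ\|^2\ge N/b$, Lemma 5 gives

$$\lambda(W_c)\ge\mu-bY/N-O(1)=\mu-O(1).$$

*Step 4: Every competitor.* Let $|P|=c$ and $\lambda(P)\ge\lambda(W_c)$. Since $\lambda(P)\le\delta_F$, we have $F\subset V'$. Let $x=\chi$ on $F$ and $x=0$ on $P$. Put $J=F\triangle F^\circ=P\triangle W_c$.

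We have $(\mathbf d^\top x)^2/K\ge2\mathbf d^\top x-K$. Since $\sum_{i\in F^\circ}G_i=K$ and $|F|=|F^\circ|$,

$$x^\top(\bar L-\mu I)x\le K-\sum_{i\in F}G_i=-\sum_{i\in J}\Gamma_i .$$

The vector $x-x^\circ$ is supported on $J$, with entries of size at most $T$. Expanding around $x^\circ$ and using (6) gives $|x^\top Ex|\le|x^{\circ\top}Ex^\circ|+\sum_{i\in J}R_i$. Therefore

$$(\lambda(P)-\mu)\|x\|^2\le Y-\tfrac12\sum_{i\in J}\Gamma_i. \tag{8}$$

Here $N/b\le\|x\|^2\le T^2N$. Inequality (8) first gives $\lambda(P)\le\mu+O(1)$. Combined with Step 3, it also gives $\sum_{i\in J}\Gamma_i=O(N)$.

Consequently $O(N/\sqrt\mu)$ nodes of $J$ have $\Gamma_i>\sqrt\mu$. The other nodes of $J$ are near, and (7) bounds their number by $O(N/\sqrt\mu)$. ∎

*Proof of Theorem 2.* The lower bound in (i) is Proposition 1 applied to $W_c$. The upper bound follows from Proposition 1 because $t\mapsto t(1+C\max\{d_1,t\}^{-1/2}+C\rho)$ is increasing. Parts (iii) and (iv) follow from Propositions 3 and 2.

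For (ii), every $P$ of size $N/2$ has $\mu(P)=d/2$, scores equal to $4\mu(P)$, and $x^\circ=2\cdot\mathbf 1_F$. Lemma 4 with $s=d$ gives $\|E\|\le C\sqrt d$ with probability tending to one. Let $\mathrm{cut}(P)$ count the edges between $P$ and $F$. For large $d$, Lemma 5 and the test vector $\mathbf 1_F$ give, for all such $P$,

$$2\,\mathrm{cut}(P)/N-C\le\lambda(P)\le2\,\mathrm{cut}(P)/N .$$

Dembo, Montanari and Sen [15] proved that, with probability tending to one, the maximum bisection of this graph has size $N\big(d/4+\mathsf P_*\sqrt{d/4}+o(\sqrt d)\big)+o(N)$. This gives the formula for $\lambda_c$.

For a fixed $P$, Lemma 3(a) gives $\mathrm{cut}(P)/N\to d/4$ in probability in CM. Lemma 3(b) transfers this to UG. ∎

### D. Algorithm and Complexity Analysis

The window rule needs no eigenvalue computation. Let $Q\le\min\{N,\sqrt{2K}\}$ be the number of distinct degrees. Once the degrees are sorted and grouped, test (1) costs $O(Q)$ arithmetic operations. By Theorem 1(i), bisection finds $a_c$ with $O(\log N)$ tests.

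To treat all budgets up to $c_{\max}$, set $a_0=0$. At budget $c$, test $j=a_{c-1}+1,a_{c-1}+2,\dots$ until a test fails or $j>c$. This is valid by Theorem 1(iii). At most $c_{\max}$ tests succeed and at most $c_{\max}$ fail. The total cost is $O(N\log N+c_{\max}Q)$ operations, compared with $\tilde O(c_{\max}N)$ in [1].

## III. Exact Examples

### A. Comparison With the Layer Rule

Let $\gamma_1$ be the multiplicity of the least degree. For $c<\gamma_1$, parts (i) and (ii) of [1, Theorem 1] prescribe the $c$ highest-degree nodes.

**A network with ten nodes.** Join two adjacent hubs to eight other nodes, and add one edge among those eight. The degrees are $2,2,2,2,2,2,3,3,9,9$, so $K=36$. Take $c=3<\gamma_1$.

We have $t_1=6/5$ and $S_{t_1}(F_1)=35<K$. We also have $t_2=18/11$ and $S_{t_2}(F_2)>44$. Thus $a_3=1$, and the annealed optimum pins both hubs and exactly one node of degree two. Solving $S_t(F)=36$ gives the following values.

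| Pinned degrees | Annealed eigenvalue |
|---|---|
| $3,9,9$ (layer rule) | $(49-\sqrt{385})/24\approx1.2241$ |
| $2,9,9$ (window rule) | $(71-\sqrt{721})/36\approx1.2263$ |

The step that fails in [1] is the exchange argument in their Theorem 2. By (2), pinning $f$ in place of $p$, where $d_f>d_p$, helps exactly when $1/d_f+1/d_p<1/\mu(P)$.

**A loss of one quarter.** Take $2n$ nodes of degree $d$ and $n$ nodes of degree $2d$, with $c=2n-1$. The layer rule gives the annealed value $d(3n-1)/(4n)$. The window $F_c$ gives $zd$, where $z\in(0,1)$ and $(1-z)^2=(2-z)/(4n)$. Every free set contains a node of degree $d$, so

$$d\big(1-(2n)^{-1/2}\big)\le\mu_c<d .$$

The ratio of the layer rule to the annealed optimum thus tends to $3/4$ as $n\to\infty$. By Proposition 1, the quenched ratio in either model is $3/4+O(d^{-1/2})$ for large fixed $d$, with probability tending to one. The window rule attains $1-O(d^{-1/2})$.

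### B. Degree Distributions Covered by the Assumptions

#### 1) Saturation and Cutoff

The experiments in [1] use the law $p_k\propto(k+k_{\rm sat})^{-\gamma}\exp(-k/k_{\rm cut})$. Fix $\gamma$, the ratio $k_{\rm sat}/k_{\rm cut}>0$ and the fraction $c/N\in(0,1)$. Let $\ell=k_{\rm cut}$ be large, and sample the degrees from this law with $N$ large in terms of $\ell$.

With probability tending to one, $K=O(N\ell)$ and all multiplicities are $O(N/\ell)$. Moreover, the multiplicities are $\Omega(N/\ell)$ for degrees up to any fixed multiple of $\ell$. These properties imply Assumption 1 with $b$ independent of $\ell$, as follows.

Lemma 1 gives $\mu_c=O(\ell)$. It also gives $\mu(P)\ge\delta_F\mathrm{vol}(P)/K$, because $S_t(F)\le\mathrm{vol}(F)/(1-t/\delta_F)$. Spending half the budget at each end of the degree sequence then shows that $\mu_c=\Omega(\ell)$. This proves the multiplicity condition.

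Suppose that a free node of $W_c$ had score above $b\mu_c$. Every node with degree in $[(1+4/b)\mu_c,\,2\mu_c]$ has score at most $b\mu_c$, so it would be free by Theorem 1(ii). The scores of these nodes sum to $\Omega(N\ell\log b)$. For a large constant $b$ this exceeds $K$, a contradiction.

#### 2) Power Laws

Let $\gamma>2$ and $d_{N+1-i}=\lceil3(N/i)^{1/(\gamma-1)}\rceil$, adding one to $d_N$ if $K$ is odd. For every $c=o(N)$ we have $d_*\to\infty$, and only $O(c)$ nodes have degree at least $d_*/2$. Hence Assumption 2 holds.

## IV. Discussion

The score $d^2/(d-\mu)$ explains both preferences observed in [2]. It is large for hubs and for nodes whose degree is close to the eigenvalue. It is smallest at twice the eigenvalue. Since the eigenvalue grows with the budget, the lower end of the free window moves toward higher degrees.

Theorem 2 also measures what is gained by knowing the edges. On random regular graphs with half the nodes pinned, the gain has order $\sqrt{\mu_c}$. Under Assumption 1 it is bounded, and for large $\mu_c$ the degrees determine the optimal status of all but a small fraction of the nodes.

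Parts (iii) and (iv) are stated for CM. If $16d_N^2\le K$, Lemma 3(b) transfers them to UG, with failure probabilities multiplied by at most $\exp(4\nu^2)$. In particular, part (iv) holds for simple graphs with the power laws above when $\gamma>3$.

## V. Conclusion and Future Work

We solved the annealed pinning problem exactly and bounded the loss of its solution on random networks with prescribed degrees. In the configuration model, the bound has the best order that a degree-based rule can guarantee. We obtained sharper conclusions for well-spread degrees and for sparse networks with hubs.

Several cases remain open. Part (i) of Theorem 2 gives no asymptotic optimality when $d_1$ and $\mu_c$ both stay bounded, and part (iv) covers only part of that regime. Our bound for simple graphs is uninformative when $d_N$ has order $\sqrt K$ or more. Networks with communities or degree correlations will require a different reference matrix.

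## Appendix: Proofs of the Technical Lemmas

*Proof of Lemma 3.* (a) Write $Mh$ for the partner of $h$, and $Me=\{Mh,Mh'\}$ for $e=\{h,h'\}$. If $e\notin M$, form $M^e$ by replacing the pairs of $h$ and $h'$ with $e$ and $Me$. Otherwise let $M^e=M$. By symmetry, $M^e$ is uniform among the pairings that contain $e$. Thus $\psi(t)=\mathbb E\exp(tZ)$ satisfies

$$\psi'(t)=\frac1{K-1}\sum_ew_e\,\mathbb E\exp\big(tZ(M^e)\big),\qquad Z(M^e)\le Z+w_e+w_{Me}.$$

The map $e\mapsto Me$ is a bijection, so $\sum_ew_ew_{Me}\le\sum_ew_e^2$.

For $0\le t\le1/(2\beta)$, the bound $\exp(z)\le1+2z$ on $[0,1]$ gives $\psi'/\psi\le\mathbb EZ+4t\sigma^2$. For $t\le0$, the bound $\exp(z)\ge1+z$ gives $\psi'/\psi\ge\mathbb EZ+2t\sigma^2$. Integration proves (a).

(b) We may assume that the pairs are disjoint. In CM the probability is $\prod_{i\le k}(K-2i+1)^{-1}\le(2/K)^k$.

Now let $16d_N^2\le K$. List all possible loops, followed by all possible double edges between distinct nodes. Let $\Omega$ be the set of pairings that avoid some fixed initial segment of this list. We prove the bound $(2/K)^k$ conditionally on $\Omega$.

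Let $M\in\Omega$ contain the $k$ pairs, the last of which is $\{h,h'\}$. The nodes of $h$ and $h'$, together with their neighbors, carry at most $2d_N^2$ half-edges. Choose a half-edge $a$ outside the $k$ pairs such that neither $a$ nor $Ma$ is among these. There are at least $K-K/4-4d_N^2\ge K/2$ choices.

Replace $\{h,h'\}$ and $\{a,Ma\}$ by $\{h,a\}$ and $\{h',Ma\}$. The new pairs are not loops and are not parallel to old pairs. They are parallel to each other only if both removed pairs were loops, in which case $\Omega$ forbids no double edge. The result therefore lies in $\Omega$ and contains the first $k-1$ pairs. It also determines $(M,a)$. Induction on $k$ proves the bound.

The full list gives the claim for UG. The list has at most $K\nu/2$ loops and at most $K^2\nu^2/4$ double edges. Conditioning on avoiding them one at a time gives

$$\Pr(\text{simple})\ge(1-2/K)^{K\nu/2}(1-4/K^2)^{K^2\nu^2/4}\ge\exp(-4\nu^2).\qquad∎$$

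*Proof of Lemma 4.* Cut the half-edges of each node of degree at least $s$ into blocks with sizes in $[s,2s)$. Pool the remaining half-edges and cut them in the same way. If the pool is nonempty and smaller than $s$, keep it as one block. The number $n$ of blocks satisfies $K/(2s)\le n\le2K/s$.

Let $q$ be the vector of block sizes. Let $B_{uv}$ count the half-edges in block $u$ whose partners lie in block $v$. The vector $y$ defines a vector $\tilde y$ on blocks, with

$$y^\top Ey=\tilde y^\top(B-qq^\top/K)\tilde y,\qquad s\|\tilde y\|^2\le y^\top Dy+sy_0^2 .$$

Expectations below refer to CM. We have $\mathbb EB=(qq^\top-\mathrm{diag}\,q)/(K-1)$. Hence $\mathbb EB_{uv}\le16s/n$ and $\|\mathbb EB-qq^\top/K\|\le8$. It suffices to prove $\|B-\mathbb EB\|\le C\sqrt s$ with failure probability at most $1/(4n)$.

For this it is enough to bound $|x^\top(B-\mathbb EB)x|$ on a $1/4$-net of the unit sphere with at most $9^n$ points. Call $(u,v)$ *light* if $|x_ux_v|\le\sqrt s/n$, and *heavy* otherwise.

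*Light terms.* Their sum in $x^\top Bx$ is a sum over $M$ with weights $2x_ux_v\mathbf 1_{\rm light}$. Apply Lemma 3(a) to the positive and negative parts, with $\beta=2\sqrt s/n$, $\sigma^2\le32s/n$ and $t=\pm1/(2\beta)$. A deviation of $2R\sqrt s$ from the mean has probability at most $4\exp(4n-Rn/4)$.

In UG we have $n\ge8d_N^2$, so by Lemma 3(b) conditioning costs a factor of at most $\exp(n)$. For a large absolute $R$, the union bound over the net is at most $1/(8n)$.

*Edge counts.* For nonempty sets of blocks $S,T$, put

$$B(S,T)=\sum_{u\in S,\,v\in T}B_{uv},\qquad\bar B=16s|S||T|/n,\qquad\kappa_0=(8\mathrm e)^2 .$$

If $B(S,T)\ge t$, then $t\le K$, and $M$ contains at least $k=\lceil t/8\rceil$ of the at most $4s^2|S||T|$ possible pairs between $S$ and $T$. In both models, Lemma 3(b) gives

$$\Pr\big(B(S,T)\ge t\big)\le\bar B^k/k!\le(\bar B/t)^{t/16}\qquad(t\ge\kappa_0\bar B).$$

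At most $(\mathrm en/l)^{2l}$ choices of $S,T$ have $\max\{|S|,|T|\}=l$. Therefore, except with probability $\sum_l(\mathrm en/l)^{-3l}\le1/(8n)$, the ratio $r=B(S,T)/\bar B$ always satisfies

$$r\le\kappa_0\qquad\text{or}\qquad B(S,T)\log r\le80\,l\log(\mathrm en/l). \tag{9}$$

*Heavy terms.* Their contribution to $x^\top(\mathbb EB)x$ has size at most $(16s/n)(n/\sqrt s)\sum_{u,v}x_u^2x_v^2=16\sqrt s$.

For $i\in\mathbb Z$, let $I_i=\{u:2^{i-1}<\sqrt n|x_u|\le2^i\}$ and $\alpha_i=4^i|I_i|/n$. Then $\sum_i\alpha_i\le4$. The heavy contribution to $x^\top Bx$ has size at most $2\sqrt s\sum\omega_{ij}$. The sum runs over $i,j$ with $2^{i+j}>\sqrt s$ and $0<|I_i|\le|I_j|$, and

$$\omega_{ij}=\frac{2^{i+j}B(I_i,I_j)}{n\sqrt s}=16\,r\,\alpha_i\alpha_j\frac{\sqrt s}{2^{i+j}},$$

where $r$ is the ratio for $(I_i,I_j)$.

Put $\Lambda=\mathrm e4^j/\alpha_j$. When $r>\kappa_0$, (9) gives $\omega_{ij}\log r\le80\alpha_j2^{i-j}s^{-1/2}\log\Lambda$. Assign $(i,j)$ to the first of the following cases that applies. Outside the first case, $r>\kappa_0$.

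1. If $r\le\kappa_02^{i+j}/\sqrt s$, then $\omega_{ij}\le16\kappa_0\alpha_i\alpha_j$.
2. If $2^{i-j}>\sqrt s$, then $B(I_i,I_j)\le2s|I_i|$ gives $\omega_{ij}\le2\alpha_i(\sqrt s/2^{i-j})$.
3. If $r\ge\Lambda^{1/4}$, then $\omega_{ij}\le320\alpha_j(2^{i-j}/\sqrt s)$.
4. If $4^j\le\mathrm e/\alpha_j$, then $r\le(\mathrm e/\alpha_j)^{1/2}\le4/\alpha_j$, so $\omega_{ij}\le64\alpha_i(\sqrt s/2^{i+j})$.
5. Otherwise $\Lambda<16^j$ and $2^{i+j}/\sqrt s<r<2^j$. Hence $2^i<\sqrt s$ and $\log\Lambda\le4\cdot2^j$, so $\omega_{ij}\le320\alpha_j(2^i/\sqrt s)$.

In cases 2–5, the factor in parentheses is at most one, and it is geometric in the index not carried by $\alpha$. Each case therefore contributes $O(1)$ to $\sum\omega_{ij}$. The heavy terms total $O(\sqrt s)$, as required. ∎
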